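# The termination threshold of f-safe shrinking for support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality gap of a kernel SVM without offset certifies that certain dual variables equal $0$ or $C$ at the optimum. The $f$-safe shrinking heuristic of Zimmert et al. [1] multiplies the radius of this test by a factor $f<1$, sets the variables that pass to the predicted bound, and relies on restarts to undo its mistakes. We determine how far $f$ can be lowered. With greedy working sets of bounded size, and with the gap computed on the active set, the solver terminates on every input if and only if $f\ge 1/\sqrt2$. In that range its iteration count is polynomial in the sample size $n$, in $C$, in the largest kernel entry and in the inverse tolerance. For every smaller $f$ and every sufficiently small fixed tolerance, the solver can cycle, and it can need $2^{\Omega(n)}$ restarts before it stops. For rational $f$, deciding whether it stops is PSPACE-hard. For the linear kernel and small $f$, we also prove non-termination on random samples from a broad class of distributions.

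## 1 Introduction

Decomposition solvers for kernel support vector machines spend much of their time on dual variables that end up at a bound. *Safe screening rules* remove such variables with a certificate. *Shrinking heuristics* [2] remove them earlier and without one, so the solver has to check its answer on the full training set and restart if necessary.

Zimmert, Schroeder de Witt, Kerg and Kloft [1] connect the two approaches by a single parameter. They show that the $i$th entry of the dual gradient is within $\sqrt{k_{ii}G}$ of its optimal value, where $G$ is the duality gap. Their $f$-safe heuristic uses the radius $f\sqrt{k_{ii}G}$ instead. They report results for $f$ between $0.01$ and $0.32$ and leave the choice of $f$ open. Safety is lost for every $f<1$, but one might expect the restarts to make any positive $f$ admissible.

In this paper we show that the factor can be lowered to $1/\sqrt2$ and no further. We study the rule as printed in [1], where a removed variable is set to the bound predicted for it. Section 3 fixes the remaining conventions.

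* For $f\ge1/\sqrt2$, a removal step never decreases the dual objective, even when it is wrong. With greedy working sets this gives a polynomial iteration bound. For every $f<1/\sqrt2$, two tight clusters suffice to make the solver cycle (Section 4).
* For every $f<1/\sqrt2$, working sets of bounded size and a small fixed tolerance, the solver started at zero can simulate space-bounded computation. It can need $2^{\Omega(n)}$ restarts on instances that the factor $1/\sqrt2$ solves in $O(n)$ greedy iterations. For rational $f$, its termination problem is PSPACE-hard (Section 5).
* Consider the linear kernel and any smooth, compactly supported distribution on which the SVM attains less than half the objective value of the zero classifier. For all sufficiently small $f$ and tolerances, the solver fails to terminate with probability tending to one (Section 6).

The analysis also gives a repair. Capping the total movement in each removal step restores termination for every $f$ and costs no kernel evaluations.

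## 2 Related Work

Safe screening is due to El Ghaoui et al. [3] and was developed for SVM samples by Ogawa et al. [4]. Gap-based tests appear in [1, 5], and Tran et al. [6] unify and improve many of the safe balls found since. These works ask which radii are safe. Our question concerns the unsafe radii below them.

The closest work on unsafe radii avoids the question by design. Ndiaye et al. [7] use an aggressive version of gap screening as a warm start for a convergent solver. BlitzWS, by Johnson and Guestrin [8], guarantees progress using regions that need not be safe, and it builds its subproblems so that the lower bound never decreases. Gupta [9] screens only points of weight zero. Collobert and Bengio [10] noted that their convergence proof does not cover shrinking. Cycling is known for other methods that change many active constraints at once [11]. We know of no earlier termination threshold or lower bound for $f$-safe shrinking.

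PSPACE-hardness is known for questions about the simplex method [12] and the $k$-means method [13]. Our construction borrows two ideas. Symmetric threshold networks can simulate asymmetric ones with the help of a clock [14, 15], and a clock with several phases can direct signals through symmetric couplings, as in the parametron [16]. Here the phases must be generated by the duality gap itself, for $f$ arbitrarily close to $1/\sqrt2$. The energy function in Section 6 is a continuous version of the one for synchronous threshold networks [17].

## 3 Problem Setup and Notation

Let $(x_i,y_i)$, $i=1,\dots,n$, be training samples with $y_i\in\{\pm1\}$. Let $K=(k_{ij})$ be their kernel matrix and $\phi$ the feature map. Put $z_i=y_i\phi(x_i)$, $Q_{ij}=y_iy_jk_{ij}$, $\omega(\alpha)=\sum_i\alpha_iz_i$ and $\Lambda=nC$. The primal and dual objectives are

$$P(w)=\tfrac12\|w\|^2+C\sum_i[1-\langle z_i,w\rangle]_+,\qquad D(\alpha)=\sum_i\alpha_i-\tfrac12\alpha^TQ\alpha,\quad \alpha\in[0,C]^n .$$

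Write $g_i=\nabla D(\alpha)_i=1-(Q\alpha)_i$. The *predicted bound* $b_i$ is $C$ if $g_i>0$ and $0$ otherwise. For an index set $\mathcal A$, define

$$G_{\mathcal A}(\alpha)=\sum_{i\in\mathcal A}\big(C[g_i]_+-\alpha_ig_i\big)=\sum_{i\in\mathcal A}|g_i|\,|b_i-\alpha_i| .$$

For the full index set this is the duality gap $G(\alpha)=P(\omega(\alpha))-D(\alpha)$. By [1, Corollary 4.2], the primal optimum $w^*$ satisfies

$$\|\omega(\alpha)-w^*\|^2\le G(\alpha).\tag{1}$$

**Algorithm 1** (dual solver with $f$-safe shrinking [1]).

```
α := 0
while G(α) > ε do                                  (a round)
    A := {1, ..., n}
    while G_A(α) > ε do                            (an iteration)
        maximize D over a working set of at most q indices in A
        R := { i in A : |g_i| > f · sqrt(k_ii · G_A(α)) }
        α_i := b_i for all i in R simultaneously;  A := A \ R
    end while
end while
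```

Each round after the first is a restart, called a reshrinking in [1]. The assignment $\alpha_i:=b_i$ is equation (1) of [1]. We use the gap of the active set because the inner loop of [1] maintains only the active gradients. We take the gap as the stopping test, and we evaluate all quantities at the current $\alpha$.

A working set rule is *greedy* if each step gains at least as much as the best step in a single active coordinate. Rules are arbitrary unless stated otherwise.

## 4 Bounding the Effect of a Removal

No factor $f<1$ is safe. If all $z_i$ are the same unit vector and $1<\Lambda<f^{-2}$, the test at $\alpha=0$ sends every variable to $C$, whereas every optimum has $\sum_i\alpha_i=1$. A wrong removal can nevertheless be an ascent step.

**Proposition 4.1.** *Let $\mathcal R\subseteq\mathcal A$ consist of indices that pass the $f$-safe test at $\alpha$. Let $\alpha'$ result from setting them to their predicted bounds, and put $\ell=\sum_{i\in\mathcal R}\sqrt{k_{ii}}\,|b_i-\alpha_i|$. Then*

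$$D(\alpha')-D(\alpha)\ \ge\ \max\Big\{\Big(1-\frac1{2f^2}\Big)G_{\mathcal R}(\alpha),\ \ \ell\Big(f\sqrt{G_{\mathcal A}(\alpha)}-\frac\ell2\Big)\Big\}.$$

*Proof.* If $G_{\mathcal A}=0$, nothing moves. Otherwise, expanding $D$ and using the triangle inequality gives

$$D(\alpha')-D(\alpha)=G_{\mathcal R}-\tfrac12\Big\|\sum_{i\in\mathcal R}(b_i-\alpha_i)z_i\Big\|^2\ge G_{\mathcal R}-\tfrac12\ell^2 .$$

The test gives $G_{\mathcal R}\ge f\ell\sqrt{G_{\mathcal A}}$, which proves the second bound. It also gives $f^2\ell^2\le G_{\mathcal R}^2/G_{\mathcal A}\le G_{\mathcal R}$, which proves the first. □

**Corollary 4.2.** *If $f\ge1/\sqrt2$ and the rule is greedy, Algorithm 1 stops after at most $2\Lambda\max\{n/\epsilon,\ \bar k\Lambda^2/\epsilon^2\}$ iterations, where $\bar k=\max_ik_{ii}$.*

*Proof.* At the start of an iteration, some active index contributes more than $\epsilon/n$ to the gap. Moving it a fraction $t\in[0,1]$ of the way to $b_i$ gains at least $t\epsilon/n-t^2\bar kC^2/2$. A greedy step therefore gains at least $\frac12\min\{\epsilon/n,\ \epsilon^2/(\bar k\Lambda^2)\}$. Removals do not decrease $D$, which starts at $0$ and never exceeds $\Lambda$. □

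The constant $1/\sqrt2$ cannot be improved.

**Proposition 4.3.** *Let $2f^2<m\le1$. There is $\delta>0$ such that the following holds. Suppose $\Lambda=2/m$, $q\le\delta n$, $\epsilon\le1$, and for all $i$,*

$$k_{ii}=1,\qquad \Big|\frac1n\sum_jQ_{ij}-m\Big|\le\delta .$$

*Then the rounds of Algorithm 1 end alternately at $C\mathbf 1$ and at $0$, forever. This remains true if the factor varies arbitrarily in $(0,f]$ during the run.*

*Proof.* If $\alpha$ differs from $0$ in at most $q$ coordinates, then $|g_i-1|\le\delta\Lambda$ for all $i$. If it differs from $C\mathbf 1$ in at most $q$ coordinates, then $|g_i+1|\le2\delta\Lambda$. In both cases $G\le\Lambda(1+2\delta\Lambda)$. Since $f^2\Lambda<1$, for small $\delta$ every index passes the test in the first iteration of the round, and $\alpha$ jumps to the opposite vertex. At both vertices $G\ge\Lambda(1-\delta\Lambda)>1$. □

With $m=1$, this covers every $f<1/\sqrt2$, using the linear kernel and two tight antipodal classes on the unit sphere. With $m=1/2$, it covers every $f<1/2$, using the Gaussian kernel and two equally large classes in tight, distant clusters. The latter range contains all four values of $f$ tested in [1].

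**Remark 4.4 (a repair).** Suppose each iteration removes only a subset of $\mathcal R$ with $\ell\le2f\sqrt{G_{\mathcal A}}$. By the second bound of Proposition 4.1, Corollary 4.2 then holds for every $f>0$. The constant $2$ is optimal. If it is replaced by $c>2$, take $\sqrt2/c<f<1/\sqrt2$ and $m=1$ in Proposition 4.3. Then $\ell\le2$ and $G=2+O(\delta)$, so for small $\delta$ the cap never binds.

An implementation that removes only variables already at their predicted bound has $\ell=0$. Our negative results therefore do not apply to it.

## 5 An Exponential Lower Bound below the Threshold

The cycle above is easy to detect. Our main result shows that failure is hard to detect in general, and that terminating runs can be exponentially long.

**Theorem 5.1.** *For every $0<f<1/\sqrt2$ there are $c,\epsilon_0>0$ such that the following holds for all $q\ge1$ and $0<\epsilon\le\epsilon_0$. All instances have rational positive semidefinite kernel matrices with unit diagonal, satisfy $nC\le f^{-2}$, and can be given any labels.*

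*(a) For infinitely many $n$ there is an instance on which Algorithm 1 performs at least $2^{cn/q}$ rounds under every working set rule, and terminates under every greedy rule.*

*(b) For fixed rational $f$, fixed $q$ and $\epsilon$, and any greedy rule, it is PSPACE-hard to decide whether Algorithm 1 terminates on a given instance.*

By Corollary 4.2, the factor $1/\sqrt2$ solves the same instances in $O(n)$ greedy iterations when $f$ and $\epsilon$ are fixed.

We will simulate a *threshold network of degree $d$*. This consists of an integer $N\times N$ matrix $W$ and a vector $v^{(0)}\in\{\pm1\}^N$. The row sums of $W$ are odd, and its rows and columns have $\ell_1$-norm at most $d$. The network evolves by $v^{(r+1)}=\operatorname{sign}(Wv^{(r)})$.

The training points have six types, $\mathcal T=\{Z,A,0,1,2,3\}$. The *clock* $Z$ contains almost all points and oscillates as in Proposition 4.3. The *anchor* $A$ supplies biases. The *layers* $0,1,2,3$, indexed modulo 4, take turns holding the state of the network. We tune the kernel so that, while layer $l$ holds the state, layer $l+1$ sits at the removal threshold. Small couplings then decide which of its points are removed.

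We choose constants in this order:

1. $\eta$, small in terms of $f$, with $1/\eta$ an integer;
2. $\kappa$, small in terms of $f$ and $d$, with $1/\kappa$ an integer;
3. a rational $\mu\le\kappa^2$, small in terms of all of these.

Constants in $O(\cdot)$ depend only on $f$, $d$ and $\eta$.

### 5.1 The interaction between types

Put

$$\theta=\sqrt{f^{-2}-1},\qquad \rho=f^2(1+\theta),\qquad a=\tfrac12(f^2+\rho).$$

The assumption $f<1/\sqrt2$ means $\theta>1$, and hence $f^2<a<\rho<1$.

Let $\nu_0=\nu_2=\nu_3=1$, $\nu_1=2$ and $\nu_A=1/\eta$. The *mass* of a set of points is $C$ times its size. Layer $l$ has mass $c_l=2\nu_l\mu$, the anchor has mass $c_A=\nu_A\mu$, and the clock mass $c_Z$ is defined by

$$\sum_{t\in\mathcal T}c_t=f^{-2}(1-2\mu\zeta).$$

Define a symmetric matrix $S$ on $\mathcal T$ by $S_{ZZ}=1$, $S_{tt}=1-(2d+1)\kappa$ for $t\ne Z$, and

$$\begin{aligned}
&S_{Z0}=a, && S_{Z1}=\rho+\mu\xi_1, && S_{Z2}=a+6\theta\eta, && S_{Z3}=\rho+\mu\xi_3,\\
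&S_{01}=a-\eta, && S_{12}=a+4\eta, && S_{23}=a+7\eta, && S_{30}=a+\xi_0,\\
&S_{02}=a, && S_{13}=\rho, && S_{ZA}=f^2-\eta^2, && S_{lA}=f^2-\tfrac12\eta^2+\eta\beta_l .
\end{aligned}$$

Here $\beta_1=\beta_3=-10$. The six numbers $\zeta,\xi_0,\beta_0,\beta_2,\xi_1,\xi_3$ are still to be chosen.

A *pattern* $u\in[0,1]^{\mathcal T}$ records the fraction of each type that is at $C$. Its gradient, gap and *margins* are

$$\bar g_t(u)=1-\sum_sS_{ts}c_su_s,\qquad \bar G(u)=\sum_tc_t\big([\bar g_t]_+-u_t\bar g_t\big),\qquad m_t(u)=|\bar g_t|-f\sqrt{\bar G}.$$

We use the following patterns.

* $\mathsf H$ has all entries $1$. For $l=0,2$, the pattern $\mathsf H_l$ is $\mathsf H$ with $u_l=\frac12$. These three are the *high* patterns.
* $\mathsf L$ has $u_A=u_0=u_2=1$ and all other entries $0$. For $l=1,3$, the pattern $\mathsf L_l$ is $\mathsf L$ with $u_l=\frac12$. These three are the *low* patterns.
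* $\mathsf E$ has $u_Z=0$ and all other entries $1$.

**Lemma 5.2.** *The six unknowns can be chosen of size $O(1)$ so that $S$ is positive definite, $\zeta>0$, $m_Z(\mathsf E)<0$, and the margins have the following signs.*

| | $m_Z$ | $m_0$ | $m_1$ | $m_2$ | $m_3$ |
|---|---|---|---|---|---|
| $\mathsf H$ | $+$ | $-$ | $+$ | $-$ | $+$ |
| $\mathsf L$ | $+$ | $0$ | $+$ | $+$ | $+$ |
| $\mathsf H_0$ | $+$ | $-$ | $0$ | $-$ | $+$ |
| $\mathsf L_1$ | $0$ | $+$ | $+$ | $0$ | $+$ |
| $\mathsf H_2$ | $+$ | $-$ | $+$ | $-$ | $0$ |
| $\mathsf L_3$ | $+$ | $0$ | $+$ | $+$ | $+$ |

*Proof.* We expand in $\mu$, with the unknowns in a bounded set.

*Patterns with $u_Z=0$.* All $\bar g_t$ equal $1-O(\mu)$, and

$$f^2\bar G=1-2\mu\zeta-\sum_{s\ne Z}c_su_s(f^2+S_{Zs})+O(\mu^2).$$

Therefore

$$m_t(u)=\mu\zeta-\sum_{s\neq Z}c_su_s\Big(S_{ts}-\frac{f^2+S_{Zs}}2\Big)+O(\mu^2).\tag{2}$$

The anchor's summand equals $\mu\beta_t$ if $t$ is a layer, and $-\mu\eta/2$ if $t=Z$.

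*High patterns.* Here $\bar g_t=1-f^{-2}S_{Zt}+O(\mu)$. Up to $O(\mu)$,

$$\bar g_Z=-\theta^2,\quad \bar g_1=\bar g_3=-\theta,\quad \bar g_0=-\frac\theta2,\quad \bar g_2=-\frac\theta2-\frac{6\theta\eta}{f^2},\quad \bar g_A=\frac{\eta^2}{f^2},\quad f\sqrt{\bar G}=\theta .\tag{3}$$

This gives the signs of $m_Z$, $m_0$ and $m_2$ in the high rows.

*First-order terms.* Every other margin in the statement vanishes at $\mu=0$. Its quotient by $\mu$ therefore extends analytically to $\mu=0$, and we call the value there $\hat m_t(u)$. Define

$$\Delta_{tl}=\hat m_t(\mathsf L)-\hat m_t(\mathsf L_l)\quad(l\text{ odd}),\qquad \Delta_{tl}=\hat m_t(\mathsf H)-\hat m_t(\mathsf H_l)\quad(l\text{ even},\ t\text{ odd}).$$

For odd $l$, equation (2) gives $\Delta_{tl}=\nu_l(S_{tl}-a)$, with $S$ taken at $\mu=0$. Thus

$$\Delta_{01}=-2\eta,\quad \Delta_{03}=\xi_0,\quad \Delta_{21}=8\eta,\quad \Delta_{23}=7\eta,\quad \Delta_{Z1}=2(\rho-a),\quad \Delta_{Z3}=\rho-a .$$

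For even $l$, passing from $\mathsf H$ to $\mathsf H_l$ lowers $|\bar g_t|$ by $\mu S_{tl}$. It lowers $\bar G$ by

$$\mu(|\bar g_l|+c_ZS_{Zl})+O(\mu^2)=\mu(2f^{-2}S_{Zl}-1)+O(\mu^2).$$

Hence $\Delta_{tl}=S_{tl}-(2S_{Zl}-f^2)/(2\theta)$. With $e=a-\rho/(2\theta)>f^2/2$, this gives

$$\Delta_{10}=e-\eta,\qquad \Delta_{12}=e-2\eta,\qquad \Delta_{30}=e+\xi_0,\qquad \Delta_{32}=e+\eta .$$

*The six zeros.* At $\mu=0$ they form a nonsingular triangular affine system.

* The equation $\hat m_Z(\mathsf L_1)=0$ gives $\zeta=2f^2\theta+(6\theta-\frac12)\eta\in(0,2)$.
* The equation $\hat m_0(\mathsf L)-\hat m_0(\mathsf L_3)=0$ gives $\xi_0=0$.
* The equations $\hat m_0(\mathsf L)=0$ and $\hat m_2(\mathsf L_1)=0$ determine $\beta_0$ and $\beta_2$. By (2), both have absolute value less than $10$.
* In $\hat m_1(\mathsf H_0)$ and $\hat m_3(\mathsf H_2)$, the last two unknowns occur only through the terms $f^{-2}\xi_1$ and $f^{-2}\xi_3$, respectively, because their effect on $\bar G$ is $O(\mu^2)$.

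The solution is bounded uniformly in $\kappa$. By the implicit function theorem, the six exact equations have a solution for all small $\mu$, and it tends to this one as $\mu\to0$.

*The remaining signs.* It suffices to check them in the limit. The values of $\Delta$ give

$$\begin{aligned}
&\hat m_Z(\mathsf L)=2(\rho-a), && \hat m_Z(\mathsf L_3)=\rho-a, && \hat m_0(\mathsf L_1)=2\eta,\\
&\hat m_2(\mathsf L)=8\eta, && \hat m_1(\mathsf H)=e-\eta, && \hat m_3(\mathsf H)=e+\eta,\\
&\hat m_2(\mathsf L_3)=\eta, && \hat m_1(\mathsf H_2)=\eta, && \hat m_3(\mathsf H_0)=\eta .
\end{aligned}$$

Equation (2) gives $\hat m_Z(\mathsf E)=-4(\rho-a)$. The layers have total mass $10\mu$, so (2) also gives $\hat m_1,\hat m_3\ge\zeta+10-10>0$ in the low patterns.

*Positive definiteness.* By our choice of constants, $S$ is as close as we wish to

$$f^2J+(a-f^2)J'+(\rho-a)J''+(1-\rho)I .$$

Here $J$, $J'$ and $J''$ are the indicator matrices of the equivalence relations whose only nonsingleton classes are $\mathcal T$, $\mathcal T\setminus\{A\}$ and $\{Z,1,3\}$, respectively. They are positive semidefinite, and $\rho<1$. □

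### 5.2 Simulating a network

**Lemma 5.3.** *Consider a threshold network of degree $d$, with $N$ sufficiently large in terms of $f$ and $d$. Let $r^*\le\infty$ be the first $r\equiv1\pmod4$ with $v^{(r)}_1=+1$. There is an instance of the kind described in Theorem 5.1, with $n=\Theta_{f,d}(qN)$, such that for $0<\epsilon\le\mu/4$:*

*(i) Algorithm 1 performs at least $r^*$ rounds under every rule;*

*(ii) if $r^*<\infty$, it terminates under every greedy rule.*

*For fixed rational $f$ and fixed $d$ and $q$, the instance is computable in polynomial time.*

*Proof.* **The instance.** Put $M=q/\kappa^3$, $h=\mu/N$ and $C=h/M$, so that $qC=\kappa^3h$.

Layer $l$ consists of *rails* $(l,j,\sigma)$, for $j\le N$ and $\sigma=\pm1$, each containing $\nu_lM$ points. As the only exception, rail $(1,1,\sigma)$ has $2M+\sigma\kappa^2M$ points. The anchor consists of rails $(A,j,+1)$ with $\nu_AM$ points each. Choose the number of clock points so that their mass $\tilde c_Z$ lies in $[c_Z-2C,c_Z]$. Then $nC\le f^{-2}$ and $n=\Theta_{f,d}(qN)$.

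Let $B$ be the symmetric matrix on $\{A,0,1,2,3\}\times\{1,\dots,N\}$ with diagonal $2d+1$ whose other nonzero entries, up to symmetry, are

$$B_{(l+1,j),(l,j')}=W_{jj'},\qquad B_{(0,j),(A,j)}=\tfrac12\eta\,v^{(0)}_j .$$

It is diagonally dominant, hence positive semidefinite. Obtain $\tilde S$ by rounding the off-diagonal entries of $S$ symmetrically to rationals, with error at most $C$. For large $N$ it is positive definite. For points $i$ and $i'$ in rails $(t,j,\sigma)$ and $(t',j',\sigma')$, put

$$Q_{ii'}=\tilde S_{tt'}+\kappa\sigma\sigma'B_{(t,j),(t',j')} .$$

If either point belongs to the clock, omit the second term. Then $Q$ is positive semidefinite with unit diagonal. For any labels, the kernel matrix $k_{ii'}=y_iy_{i'}Q_{ii'}$ produces this $Q$.

For rational $f$, the six unknowns of Lemma 5.2 are an isolated solution of a fixed semialgebraic system with algebraic coefficients. They are therefore fixed algebraic numbers, and the rounding takes polynomial time.

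**States.** We identify $\mathsf H$ and $\mathsf L$ with the corresponding vertices of $[0,C]^n$. For $v\in\{\pm1\}^N$, let $\mathsf H_l(v)$ be $\mathsf H$ with the rails $(l,j,v_j)$ set to $0$. Let $\mathsf L_l(v)$ be $\mathsf L$ with the rails $(l,j,v_j)$ set to $C$. In both cases we say that *layer $l$ holds $v$*.

The exact pattern $u'$ of such a state equals its nominal pattern $u$ in the table, except that in $\mathsf L_1(v)$,

$$c_1u_1'=c_1u_1+v_1\kappa^2h.\tag{4}$$

**The first test of a round.** Suppose $\alpha$ differs from one of these states in at most $2q$ coordinates. Let $\chi_{s,j}$ be the sum of the signs $\sigma$ of those rails $(s,j,\sigma)$ that are at $C$ in the state. For a point $i$ in rail $(t,j,\sigma)$,

$$g_i=\bar g_t(u')-\kappa h\sigma\sum_{s,j'}B_{(t,j),(s,j')}\,\nu_s\chi_{s,j'}+O(\kappa^3h).\tag{5}$$

For clock points the sum is absent. The error accounts for the $2q$ coordinates, the rounding, and the effect of the two unequal rails on the sum.

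The middle term of (5) is $O(\kappa h)$, and it affects only points of total mass $O(\mu)=O(\kappa^2)$. Each summand of $G$ is $C$-Lipschitz in $g_i$, so

$$G(\alpha)=\bar G(u')+O(\kappa^3h).\tag{6}$$

Point $i$ is removed exactly when its margin $|g_i|-f\sqrt G$ is positive. The nonzero margins in Lemma 5.2 do not depend on $N$, while $h\to0$. For large $N$, the individual points therefore inherit their signs. It remains to resolve the zeros.

Suppose layer $l$ holds $v$. Then $\chi_{l,\cdot}=v$ in a low state and $\chi_{l,\cdot}=-v$ in a high state. The other layers have $\chi=0$, and the anchor has $\chi=1$. The gradients of layer $l+1$ are positive in a low state and negative in a high state. In both cases, (5) and (6) show that rail $(l+1,j,\sigma)$ has margin

$$-\kappa h\sigma\Big(\nu_l(Wv)_j+\tfrac12\mathbf 1_{\{l=3\}}v_j^{(0)}\Big)+O(\kappa^2h).$$

Since $(Wv)_j$ is odd and $\kappa$ is small, this rail stays active exactly when $\sigma=\operatorname{sign}(Wv)_j$. In state $\mathsf L$ only the anchor term is present, and rail $(0,j,\sigma)$ stays active exactly when $\sigma=v_j^{(0)}$.

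The last zero is that of the clock in $\mathsf L_1(v)$. Near $\mathsf L_1$, the derivative of $m_Z$ with respect to $c_1u_1$ is

$$-S_{Z1}+\frac{f}{2\sqrt{\bar G}}\Big(\bar g_1+\sum_tc_t(1-u_t)S_{t1}\Big)=-(\rho-a)+O(\mu).$$

By (4)–(6), the clock has margin $-(\rho-a)v_1\kappa^2h+O(\kappa^3h)$. It is removed if $v_1=-1$ and stays active if $v_1=+1$. Call $\mathsf L_1(v)$ with $v_1=+1$ a *halting state*.

**The second test of a round.** Once the clock is removed, the active mass is $O(\mu)$, so the threshold is $O(\sqrt\mu)$. If the clock is at $0$, all gradients are $1-O(\mu)$. If it is at $C$, they are given by (3) up to $O(\mu)$. A second iteration therefore removes every remaining point and ends the round. With the clock at $0$, it sends all of them to $C$. With the clock at $C$, it sends anchor points to $C$ and layer points to $0$.

**The trajectory.** In every state the clock alone contributes more than $1$ to $G$, so the outer loop continues.

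In round 1, all gradients are $1+O(h)$ and the threshold is at most $\sqrt{1-2\mu\zeta}+O(h)$. Every point is sent to $C$, which gives $\mathsf H$.

In round 2, the first iteration sends the clock and the odd layers to $0$. Whether or not a second iteration follows, the round ends within $q$ coordinates of $\mathsf L$.

Now consider round 3, or a round that starts in a non-halting state $\mathsf L_l(v)$. After its first iteration, $\alpha$ is within $2q$ coordinates of $\mathsf H$. The active layer points are exactly the rails identified above. They lie in one even layer and have mass $\mu$. By (3), $G_{\mathcal A}>\mu/4\ge\epsilon$, so a second iteration sends them to $0$. Round 3 thus ends exactly in $\mathsf H_0(v^{(0)})$, and a round from $\mathsf L_l(v)$ ends exactly in $\mathsf H_{l+1}(\operatorname{sign}Wv)$.

Next consider a round that starts in $\mathsf H_l(v)$. Its first iteration sends the clock and the odd layers to $0$, except for the rails $(l+1,j,\operatorname{sign}(Wv)_j)$. Both even layers stay active. The rails of layer $l$ that were at $0$ now have gradient $1-O(\mu)$, so again $G_{\mathcal A}>\mu/4$. The second iteration sends all active points to $C$, and the round ends exactly in $\mathsf L_{l+1}(\operatorname{sign}Wv)$.

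By induction, layer $r\bmod4$ holds $v^{(r)}$ after round $r+3$, for every finite $r\le r^*$. This proves (i).

**Halting.** Suppose a round starts in a halting state. Its first working set step lowers no variable, because all gradients remain positive. After its first iteration, all points outside the clock are at $C$ and the whole clock is active.

Let $s$ be the sum of the clock variables. Their common gradient is $\gamma-s$, where $\gamma=\bar g_Z(\mathsf E)+O(h)$ and $\gamma\le1$. At this moment $s\le qC<\gamma$. Since $\bar G(\mathsf E)=c_Z\bar g_Z(\mathsf E)$, the inequality $m_Z(\mathsf E)<0$ says that $\bar g_Z(\mathsf E)<f^2c_Z$. Hence $\gamma<f^2\tilde c_Z$ for large $N$.

For $0\le s\le\gamma$, all gradients outside the clock are at least $1-\rho-O(\mu)>0$, and

$$G_{\mathcal A}=G=(\gamma-s)(\tilde c_Z-s)\ge(\gamma-s)^2/f^2 .$$

No clock point is removed, and removals of other points change nothing. A working set step leaves the other points at $C$ and raises $s$ as far as it can, up to $\gamma$. Indeed, that choice satisfies the optimality conditions of the subproblem, and all maximizers have the same gradient. Each greedy step thus fills another clock variable or reaches $s=\gamma$, where $G=0$. The algorithm stops in this round, which proves (ii). □

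*Proof of Theorem 5.1.* Fix a deterministic Turing machine that works on $m$ cells and accepts only on its first cell. One step of the machine is computed by a layered circuit of constant depth, size $O(m)$, and bounded fan-in and fan-out, made of AND, OR, NOT and identity gates.

Over $\{\pm1\}$, AND and OR are majorities of two inputs and a private constant node, and a constant node is a self-loop. Identify the outputs of the circuit with its inputs. Initialize each level with its value on the initial configuration. The result is a threshold network of constant degree with $N=O(m)$ that simulates the machine with constant slowdown.

Add node $1$, initially $-1$, which computes the OR of itself and the acceptance bit. Pad with constant nodes if necessary. Then $r^*$ is finite exactly when the machine accepts, and in that case it is at least the machine's running time.

For (a), apply Lemma 5.3 to a machine that counts to $2^m$ and then accepts. For (b), apply it to a linear-space machine for a PSPACE-complete language. Let $d$ be the larger of the two degrees, and put $\epsilon_0=\mu/4$. □

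**Remark 5.4.** Whenever the proofs of Proposition 4.3 and Theorem 5.1 need a loop to continue, some active variable violates the K.K.T. conditions by more than $1/3$. For $\epsilon\le1/3$, both proofs therefore also apply when the loops test the largest violation instead of the gap.

## 6 Random Training Sets

For small $f$, non-termination needs no special construction. Take the linear kernel on $\mathbb R^p$, fix $\Lambda$, and put $C=\Lambda/n$. Let the samples be i.i.d., write $z=yx$, and define

$$\mathcal L(w)=\Lambda\,\mathbb E[1-\langle z,w\rangle]_+,\qquad P_0=\min_w\ \tfrac12\|w\|^2+\mathcal L(w).$$

The zero classifier has objective value $\Lambda$.

**Theorem 6.1.** *Suppose $z$ has a compactly supported $C^\infty$ density and $P_0<\Lambda/2$. There is $f_0>0$, depending on $\Lambda$ and the distribution, such that the following holds with probability tending to one as $n\to\infty$. For all $f\le f_0$, $\epsilon\le f_0$ and $q\le f_0n$, and under every working set rule, Algorithm 1 does not terminate.*

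The condition $P_0<\Lambda/2$ holds for all large $\Lambda$ whenever some linear classifier has expected hinge loss below $1/2$.

*Proof.* Let $\|z\|\le R$ almost surely, and let $\mathcal B$ be the closed ball of radius $\Lambda R$ about the origin. It contains every $\omega(\alpha)$.

The convex function $\mathcal L$ is $C^\infty$. Near $0$ it is affine, and elsewhere one can take $\langle z,w\rangle$ as one of the variables of integration. Put

$$T(w)=-\nabla\mathcal L(w)=\Lambda\,\mathbb E\big[z\,\mathbf 1_{\{\langle z,w\rangle<1\}}\big],$$

$$F(w,w')=\mathcal L(w)+\mathcal L(w')+\langle w,w'\rangle,\qquad V(w)=F(w,Tw).$$

*A trapping region.* The convex function $F(\cdot,Tw)$ is minimized at $w$. By the symmetry of $F$,

$$V(Tw)=F(T^2w,Tw)\ge V(w).$$

If equality holds, then $T^2w$ is a minimizer too. Both partial gradients of $F$ then vanish at $(T^2w,Tw)$, so $V(w)$ is a critical value of $F$.

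By Sard's theorem [18], the critical values of a $C^\infty$ function on $\mathbb R^{2p}$ have measure zero. Choose a noncritical value $\lambda\in(2P_0,\Lambda)$. Then $T$ maps the compact set $U=\{w\in\mathcal B:V(w)\ge\lambda\}$ into the open set $\{V>\lambda\}$. Hence there is $\delta>0$ such that

$$w\in U,\quad w'\in\mathcal B,\quad \|w'-Tw\|\le\delta\quad\Longrightarrow\quad w'\in U.\tag{7}$$

We have $0\in U$, because $V(0)\ge\mathcal L(0)=\Lambda$. The population optimum $\bar w$ satisfies $T\bar w=\bar w$, so $V(\bar w)=2P_0<\lambda$. After decreasing $\delta$, we may assume that $\bar w$ is at distance at least $2\delta$ from $U$.

*A round approximates $T$.* Consider a round that starts at $w=\omega(\alpha)$ and ends at $w'$. Its first working set step changes each gradient by at most $f_0\Lambda R^2$, and $G\le\Lambda(1+\Lambda R^2)$ always holds. So there is $c'=c'(\Lambda,R)$ such that every point with $|1-\langle z_i,w\rangle|>c'f_0$ is removed in the first iteration, with value $C\,\mathbf 1_{\{\langle z_i,w\rangle<1\}}$. Let $\mathbb P_n$ be the empirical distribution and $T_n$ the empirical version of $T$. Then

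$$\|w'-Tw\|\le\|T_nw-Tw\|+\Lambda R\ \mathbb P_n\big(|1-\langle z,w\rangle|\le c'f_0\big).\tag{8}$$

If $c'f_0\le1/2$, the slab in (8) misses the support of $z$ unless $\|w\|\ge1/(2R)$. Its probability is therefore at most a constant times $f_0$, uniformly in $w$. Half-spaces and slabs form VC classes, so the uniform law of large numbers [19] applies to both terms of (8). For small $f_0$, with probability tending to one, the right side of (8) is at most $\delta$ for all $w$ simultaneously. By (7), every completed round then ends in $U$.

Finally, $P$ converges to the population objective uniformly on $\mathcal B$. By strong convexity, $\|w^*-\bar w\|\le\delta$ with probability tending to one. By (1), the gap is then at least $\delta^2$ at every test of the outer loop. Take $f_0<\delta^2$. □

This proof and that of Proposition 4.3 use only the first removal test of each round. They therefore also hold if the removal test uses the full gap throughout.

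## 7 Conclusion and Outlook

When removed variables are set to their predicted bounds, the radius $f\sqrt{k_{ii}G}$ of [1] has two exact thresholds. The test is safe precisely for $f\ge1$, and Algorithm 1 with greedy working sets of bounded size always terminates precisely for $f\ge1/\sqrt2$. Below the second threshold, the number of restarts can be exponential, and unless P = PSPACE no polynomial-time procedure can recognize the instances on which a given rational $f$ works. Smaller factors should therefore be combined with a safeguard such as the cap of Remark 4.4.

Two questions remain open. Our proof of Theorem 6.1 relies on Sard's theorem in finite dimension, and we do not know whether the result extends to the Gaussian kernel. The proof also gives no estimate of $f_0$, so the termination threshold for a given distribution remains to be determined.
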